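# The Sooner the Better: Timed Games with Monadic Second-Order Deadline Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Timed window parity objectives, studied by Main, Randour and Sproston, add a deadline to a parity condition. The corresponding timed games are solved by monitoring the objective with one extra clock. We show that decidability extends to objectives that no timed automaton can monitor.

We consider monadic second-order logic over the real time line, with quantification over instants and over locally finite sets of instants. Its metric atoms state that one instant comes at most (or less than) $c$ time units after another, where $c$ is a positive integer. These atoms must occur *positively*. For such formulas and for their negations, we prove that verification of timed automata and realizability in timed games are decidable. There is no bound on the time horizon, the number of events per time unit, the alternation of quantifiers or the resources of the controller. Both problems are non-elementary, and both become undecidable for Boolean combinations of such formulas.

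## 1 Introduction

**Timed games and specifications.** In discrete time, the theorems of Büchi [9] and of Büchi and Landweber [10] solve verification and synthesis for every specification in monadic second-order logic (MSO). In real time, systems are modeled by timed automata [1] and timed games [4], and the natural counterpart of MSO is undecidable [3, 18]. Synthesis is already undecidable for weak fragments of metric interval temporal logic (MITL) [8, 15] and for one-clock nondeterministic automata [22]. The known positive results mostly require a deterministic monitor for the specification, or a bound on time, on the frequency of events or on the controller.

**Deadlines.** The window mechanism [12] asks that a good event happen within a given time. Main, Randour and Sproston [23] brought it to timed games. Their solution uses the *inductive property* of windows, by which only one window has to be remembered at any moment. This property is specific to windows, and it need not survive when deadlines are nested or placed under quantifiers.

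Windows have a second property that does survive. A deadline that is met is still met after a reparametrization of time that stretches no interval of length one. We call such a reparametrization a *speed-up*, and we base the whole analysis on it.

**Contributions.** A *deadline formula* is an MSO formula over the real time line in which the atoms "$y$ is at most (less than) $c$ after $x$" occur only positively. Its quantifiers range over all instants and all locally finite sets of instants, including instants at which nothing happens in the system. Our main result (Theorem 17) is that verification and realizability are decidable for deadline formulas and for their negations. The automaton or game itself may use arbitrary guards, including equalities. The proof has two parts.

1. A timed game whose objective is closed under speed-up is equivalent to a game on a finite graph (Theorem 9). This holds for every such objective, definable or not.
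2. A witness for a set quantifier can be moved, by a speed-up that fixes all the other variables, so that its fractional parts have a finite-state description, provided those of the other variables have one (Lemma 10). This lets us remove quantifiers one at a time and obtain a Büchi automaton (Theorem 12).

The second part also shows that the truth of deadline sentences is decidable. Positivity cannot be relaxed even at the top level: realizability is undecidable for the conjunction of one deadline formula and one negated deadline formula (Theorem 16).

**Comparison.** MSO with a metric is decidable over *bounded* time [28], and so is its synthesis problem [19]. Over unbounded time, the decidable logics of Wilke [29] and of Hirshfeld and Rabinovich [18] restrict the way quantifiers interact with distances. Synthesis is decidable when the clocks and precision of the controller are fixed [6, 16], when variability is bounded [27], and for LTL with past real-time formulas [15]. The method of [11] for unilateral intervals is sound but incomplete.

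We restrict only the polarity of the metric atoms. To our knowledge, this gives the first decidable fragment of metric MSO over unbounded real time in which set quantifiers alternate freely around metric atoms. It contains all the objectives of [23]. It does not contain MITL, which mixes upper and lower bounds. Our algorithms are non-elementary, and our strategies may need arbitrary precision.

**Outline.** Section 2 recalls timed games. Section 3 defines deadline objectives. Section 4 gives the reduction to a finite game, and Section 5 deals with quantifiers. Section 6 contains the algorithms and the lower bounds.

**Related work.** Bounded variants of timed window objectives are solved in [24]. Positive occurrence of bounds is a familiar restriction in parametric LTL [2] and cost MSO [13], and one-sided constraints are used for satisfiability in [21].

Several of our tools have precedents. Playing close to region boundaries comes from the corner-point abstraction [7] and from reachability-time games [20]. Timed automorphisms appear in [5], super-dense time in [25], and the superposition of unit intervals in [28]. Our sketches are a form of linear clique-width expression [14].

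## 2 Preliminaries

We use the model of [4, 23].

**Timed automata.** A timed automaton (TA) has finite sets $L$ of locations, $C$ of clocks and $\Sigma$ of actions. Locations carry invariants. Edges carry a guard, an action and a set of clocks to reset. Guards and invariants are conjunctions of comparisons of a clock with a natural number. Edges with the same source and action have disjoint guards. A special clock $\gamma\in C$ is never reset.

A *state* consists of a location and a clock valuation that satisfies its invariant. In the initial state all clocks are zero. A *move* $(d,a)\in\mathbb R_{\ge0}\times(\Sigma\cup\{\bot\})$ waits $d$ time units and then takes an $a$-edge, or no edge if $a=\bot$. It is *enabled* if the guard and the invariants allow it. If $(d,a)$ is enabled, so is $(d',\bot)$ for every $d'\le d$.

A *path* is a sequence of states and moves starting in the initial state. Its states are indexed by *positions* $0,1,\dots$, and step $j$ leads from position $j$ to position $j+1$.

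**Timed games.** A timed game (TG) is a TA whose actions are partitioned into $\Sigma_1$ and $\Sigma_2$. In each round, each player $\mathcal P_i$ proposes an enabled move with action in $\Sigma_i\cup\{\bot\}$. The move with the shorter delay is executed. In a tie, either move may be executed.

Player $\mathcal P_1$ is *responsible* for a step if its delay is at most that of $\mathcal P_2$ and its move leads to the next state. A *strategy* maps finite plays to enabled moves. Its *outcomes* are the infinite plays consistent with it.

**Objectives and winning.** The *trace* of an infinite path or play is the sequence $(\ell_j,t_j)_{j\in\mathbb N}$ of its locations and values of $\gamma$. It is *divergent* if $t_j\to\infty$. An *objective* $\Psi$ is a set of divergent traces.

A strategy of $\mathcal P_1$ is *winning* if every divergent outcome has its trace in $\Psi$, and in every other outcome $\mathcal P_1$ is responsible for only finitely many steps.

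**Decision problems.** *Verification* asks whether all divergent paths of a TA have their trace in $\Psi$. *Realizability* asks whether $\mathcal P_1$ has a winning strategy in a TG.

**Regular languages.** We use the following classical facts.

- MSO-definable sets of $\omega$-words are effectively $\omega$-regular [9].
- $\omega$-regular sets are effectively closed under Boolean operations and under renaming letters. They are also closed under erasing letters, provided infinitely many letters remain in each word.
- The winner of a game on a finite graph with an $\omega$-regular winning condition is computable [10].

## 3 Deadline objectives

### 3.1 Definitions

Several positions of a trace may share a timestamp. We therefore use the time line $\mathbb T=\mathbb R_{\ge0}\times\mathbb N$, ordered lexicographically, and write $\tau(t,r)=t$ for the time of a point. A subset of $\mathbb T$ or of $\mathbb R_{\ge0}$ is *locally finite* if it has finitely many elements in each bounded time interval.

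**Definition 1.** *Deadline formulas* are built with $\wedge$, $\vee$, $\exists x$, $\forall x$, $\exists X$ and $\forall X$ from

- the atoms $x<y$, $x\in X$ and $\tau(x)=\tau(y)$, and their negations;
- the *deadline atoms* $\tau(y)-\tau(x)\le c$ and $\tau(y)-\tau(x)<c$, for integers $c\ge1$.

First-order variables range over $\mathbb T$. Set variables range over locally finite subsets of $\mathbb T$.

The usual line $\mathbb R_{\ge0}$ is the definable subset $\mathbb R_{\ge0}\times\{0\}$. A finitely variable signal can be coded by three locally finite sets: its breakpoints, those at which it holds, and those just after which it holds. Quantification over such signals is therefore available.

In a divergent trace, we place position $j$ at the point $(t_j,r)$, where $r$ is the number of earlier positions with timestamp $t_j$. Let $P_\ell$ be the set of points of the positions in location $\ell$. A formula with free variables $(P_\ell)_{\ell\in L}$ then defines an objective.

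**Definition 2.** A *speed-up* is an increasing bijection $g$ of $\mathbb R_{\ge0}$ such that $g(t+1)\le g(t)+1$ for all $t$. A *slow-down* satisfies the reverse inequality, and an *automorphism* satisfies the equality.

Slow-downs are exactly the inverses of speed-ups. These maps act on the timestamps of traces and on the first coordinate of $\mathbb T$. A speed-up may stretch intervals shorter than one time unit.

**Lemma 3.** *Deadline formulas are preserved by speed-ups. Their negations are preserved by slow-downs.*

*Proof.* A speed-up $g$ permutes the points and the locally finite sets. It preserves the non-metric atoms and their negations. If $t'\le t+c$, then $g(t')\le g(t+c)\le g(t)+c$, and the strict case is similar. The first claim follows by induction on formulas. The second is its contrapositive. ∎

### 3.2 Comparison with window objectives

By [23], the direct timed window parity objective with bound $\lambda$ only needs to be checked at positions of the play. With $x$ and $y$ ranging over positions, it is the deadline formula
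$$\forall x\,\exists y\ge x\ \big(\tau(y)-\tau(x)<\lambda\ \wedge\ \text{the least priority between $x$ and $y$ is even}\big).$$
The non-direct objective requires this only for $x$ beyond some position. Multi-dimensional objectives are conjunctions.

Deadline formulas also express nondeterministic timed Büchi automata whose guards are all upper bounds, by quantifying over runs. The next example goes beyond automata.

**Example 4.** Suppose a trace has a tick at each integer time and completes a task at one time $a_n$ in each interval $(n,n+1)$. Consider the formula

> there is a set with exactly one point $x_n$ in each time interval $(a_n,n+1)$, and $\tau(x_{n+1})-\tau(x_n)\le1$ for all $n$.

The deadlines say that $\tau(x_n)-n$ is non-increasing. So the formula holds if and only if $\sup_n(a_n-n)<1$, that is, the tasks finish with a uniform positive margin.

The formula holds for $a_n=n+\frac12-2^{-n-2}$ and fails for $a_n=n+1-2^{-n-1}$. These two traces satisfy the same comparisons between differences of timestamps and integers. No timed automaton that reads their positions, even an alternating one, can distinguish them. A product with a monitor, as used in [23], therefore cannot handle deadline objectives.

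### 3.3 Properties of fractional parts

The *phase* of a time is its fractional part. Example 4 shows that formulas can detect both the order of phases and the way they converge. The next lemma says that these two pieces of information determine everything.

A *cut* of a set $\Theta\subseteq[0,1]$ is a partition of $\Theta$ into nonempty sets $Y<Z$. It is *tight* if $\sup Y=\inf Z$.

**Lemma 5.** *Let $f:\Theta\to\Theta'$ be an increasing bijection between subsets of $[0,1]$ that contain $0$ and $1$. Suppose that a cut is tight if and only if its image is tight. Then some automorphism maps $n+\theta$ to $n+f(\theta)$ for all $n\in\mathbb N$ and $\theta\in\Theta$. The hypothesis on cuts holds whenever $\Theta$ and $\Theta'$ are closed.*

*Proof.* The set $[0,1]\setminus\Theta$ is the disjoint union of the gaps $\{\theta\mid Y<\theta<Z\}$ of the cuts.

The gap of a non-tight cut is an interval of positive length. It contains its left end if and only if $Y$ has no maximum, and its right end if and only if $Z$ has no minimum. The gap of a tight cut is a point if neither extremum exists, and is empty otherwise.

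Corresponding gaps are thus order-isomorphic. So $f$ extends to an increasing bijection of $[0,1]$, which we repeat in every unit interval. In a closed set, a cut is non-tight exactly when both extrema exist, and $f$ preserves this. ∎

Let $S\subseteq\mathbb R_{\ge0}$ be locally finite, with $\mathbb N\subseteq S$. Put
$$S_n=\{\theta\in[0,1]\mid n+\theta\in S\}.$$
Write $S_{<n}$, $S_{\le n}$ and $S_{\ge n}$ for the corresponding unions of the sets $S_m$.

The *width* of $S$ is the supremum, over $n$, of the largest number of disjoint closed intervals that each meet both $S_{<n}$ and $S_{\ge n}$. Single points count as intervals. The width measures how much past and future phases interleave. It does not bound the number of points per time unit.

The *limit set* of $S$ is $\Lambda(S)=\bigcap_n\overline{S_{\ge n}}$. Let $S^+=S\cup(\Lambda(S)+\mathbb N)$.

**Lemma 6.** *If $S$ has width at most $k$, then $|\Lambda(S)|\le k$ and $S^+$ has width at most $2k$. Moreover $\Lambda(S^+)=\Lambda(S)$, and every set $S^+_{\ge n}$ is closed.*

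*Proof.* Take disjoint closed neighborhoods of finitely many points of $\Lambda(S)$. For large $n$, each of them meets both $S_{<n}$ and $S_{\ge n}$. Hence $|\Lambda(S)|\le k$.

Among disjoint intervals that witness the width of $S^+$, at most $k$ meet $\Lambda(S)$. The others witness the width of $S$. Finally, each $S_m$ is finite, so $\overline{S_{\ge n}}=S_{\ge n}\cup\Lambda(S)=S^+_{\ge n}$. This gives the last two claims. ∎

## 4 Reduction

We fix a TG $\mathcal G$. If the objective is closed under speed-up, we expect $\mathcal P_1$ to move very early within a region and $\mathcal P_2$ to move very late. We define a finite game in which they do so, attach traces to its plays, and translate strategies in both directions.

### 4.1 The finite game

Let $c_{\max}$ be the largest constant of $\mathcal G$. Two states are in the same *region* if they agree on the location, on $\min(\lfloor x\rfloor,c_{\max}+1)$ for each clock $x$, on which clocks are integers, and on the order of the fractional parts of all clocks. This is a finite refinement of the equivalence of [1].

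The *critical delays* $0=e_0<\dots<e_r=1$ of a state are $0$, $1$, and the delays between them at which some clock is an integer. The *slots* are the points $\{e_i\}$ and the open intervals $(e_i,e_{i+1})$, in their natural order.

The region determines $r$ and which clocks are integers at each $e_i$. We may thus identify the slots of states in the same region. A region, a slot and an action determine whether the move is enabled, which edge it takes, the next region, and the increment of $\lfloor\gamma\rfloor$.

The game $\mathcal G^\sharp$ is played on regions, starting from the initial one. A round has two stages.

1. $\mathcal P_1$ chooses an enabled pair $(I,a)$ of a slot and an action in $\Sigma_1\cup\{\bot\}$.
2. $\mathcal P_2$ either *accepts*, in which case we put $(J,b)=(I,a)$, or *interrupts* with an enabled pair $(J,b)$ such that $J\le I$ and $b\in\Sigma_2\cup\{\bot\}$.

The pair $(J,b)$ is then executed. A play of $\mathcal G^\sharp$ is an $\omega$-word over the finite alphabet of such steps. It is *divergent* if $\lfloor\gamma\rfloor$ increases infinitely often.

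Each step has a *sign*. The sign is $0$ if $J$ is a point. For open $J$ we use one of two conventions.

- For objectives closed under speed-up, the sign is $+1$ if $J=I$ and $-1$ otherwise.
- For objectives closed under slow-down, the sign is $-1$ if $\mathcal P_2$ accepts and $+1$ otherwise.

Sign $+1$ stands for "just after the slot begins", and sign $-1$ for "just before it ends".

### 4.2 Canonical traces

Call a sequence of positive reals $(\varepsilon_j)$ *admissible* if $\varepsilon_0\le\frac14$ and $\varepsilon_{j+1}\le\varepsilon_j/4$ for all $j$.

Let $\rho$ be a sequence of consecutive signed steps from the initial region. Its *canonical path* for $(\varepsilon_j)$ executes step $j$ with delay $e+\varsigma\varepsilon_j$. Here $\varsigma$ is the sign of the step, and $e$ is the left end of $J$ if $\varsigma\ge0$ and the right end otherwise. Let $u_j$ be the timestamps of this path.

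We must check that these delays lie in their slots. For $\sigma\in\{-1,0,1\}^{\mathbb N}$, put $\langle\sigma\rangle=\sum_m\sigma(m)\varepsilon_m$. Then $|\langle\sigma\rangle|\le\frac13$. If $\sigma$ and $\sigma'$ first differ at $m$, with $\sigma(m)<\sigma'(m)$, then
$$\langle\sigma'\rangle-\langle\sigma\rangle\ \ge\ \varepsilon_m-2\sum_{m'>m}\varepsilon_{m'}\ \ge\ \varepsilon_m/3.\tag{1}$$

In any path, call a position $m\le j$ *live at $j$* if $m\in\{0,j\}$, or if some clock was last reset on entering $m$. At most $|C|+1$ positions are live at $j$. A delay $e\in[0,1]$ is critical at $j$ exactly when $u_j+e\in u_m+\mathbb Z$ for some live $m$.

For the endpoint $e$ used at step $j$, choose such an $m$ by a fixed rule: take $m=j$ if $e\in\{0,1\}$, and otherwise take the last reset of the first clock that is an integer at $e$ (position $0$ if it was never reset). Call $m$ the *parent* of $j+1$.

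Let $\sigma_0$ be the zero sequence. Obtain $\sigma_{j+1}$ from the sequence of its parent by setting digit $j$ to the sign of step $j$. By induction, $\sigma_j$ vanishes from digit $j$ on, and $u_j\equiv\langle\sigma_j\rangle\pmod 1$. By (1), every open slot at position $j$ is then longer than $\varepsilon_j$. So the canonical path is well defined. Its trace is a *canonical trace* of $\rho$.

**Lemma 7.** *Let $\rho$ be divergent, and let $\Theta$ consist of $1$ and the phases of the $u_j$.*

1. *The increments of $\lfloor u_j\rfloor$, the order of the phases, and the tightness of the cuts of $\Theta$ do not depend on $(\varepsilon_j)$. They are defined by MSO formulas over the word $\rho$.*
2. *Any two canonical traces of $\rho$ are related by an automorphism.*
3. *The set $U=\{u_j\mid j\in\mathbb N\}\cup\mathbb N$ has width at most $3(|C|+2)$.*

*Proof.* The phase of $u_j$ is $s_j+\langle\sigma_j\rangle$, where $s_j=1$ if the first nonzero digit of $\sigma_j$ is $-1$, and $s_j=0$ otherwise. Call $(s_j,\sigma_j)$ the *address* of this phase. Give the number $1$ the address $(1,0^\omega)$. By (1), the map $(s,\sigma)\mapsto s+\langle\sigma\rangle$ is continuous and strictly increasing on the compact space $\{0,1\}\times\{-1,0,1\}^{\mathbb N}$, ordered lexicographically.

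*Item 1.* The increments can be read from the steps. The parent relation is MSO-definable. Digit $m$ of $\sigma_j$ is the sign of step $m$ if $m+1$ is $j$ or an ancestor of $j$, and is zero otherwise. So addresses and their order are definable.

A cut $(Y,Z)$ is specified by the set of positions whose phase is in $Y$. By compactness, it is tight if and only if, for each $n$, some element of $Y$ and some element of $Z$ have addresses that agree on $s$ and on the first $n$ digits. This condition is definable and does not mention $(\varepsilon_j)$.

*Item 2* follows from Item 1 and Lemma 5.

*Item 3.* Let $n\ge1$, and let $j$ be the last position with $u_j<n$. The addresses of $U_{<n}$ vanish from digit $j$ on.

The parent of a position beyond $j$ is either beyond $j$ or live at $j$. So the first $j$ digits of any address of $U_{\ge n}$ are those of a position live at $j$. These digits determine $s$ unless they are all zero. The addresses of $U_{\ge n}$ thus have at most $|C|+2$ different prefixes $(s,\sigma(0),\dots,\sigma(j-1))$.

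For each such prefix, take the convex hull of the values of all addresses that extend it. These hulls cover $U_{\ge n}$, and each contains at most one point of $U_{<n}$. An interval that meets both $U_{<n}$ and $U_{\ge n}$ contains such a point or an endpoint of a hull. ∎

Let $\Psi$ be closed under speed-up or under slow-down. In both cases it is invariant under automorphisms. We declare a play of $\mathcal G^\sharp$ won by $\mathcal P_1$ in two cases:

- it is divergent and its canonical traces are in $\Psi$;
- it is not divergent and $\mathcal P_2$ accepts only finitely often.

### 4.3 Translating strategies

Consider two finite paths that execute the same slots and actions. Let the first have timestamps $u_0,\dots,u_j$ and the second $t_0,\dots,t_j$. We call them *coupled*, the first being *slow* and the second *fast*, if there is an increasing bijection $g:(-\infty,u_j]\to(-\infty,t_j]$, equal to the identity on negative numbers, such that

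- $g(u_i)=t_i$ for all $i\le j$;
- $g(x)\le g(x-1)+1$ for all $x\le u_j$;
- $g(u_m+n)=t_m+n$ whenever $m$ is live at $j$, $n\in\mathbb N$ and $u_m+n\le u_j$.

Paths with no steps are coupled by the identity.

**Lemma 8.** *For coupled paths, there is an increasing bijection $G$ of $[0,1]$ that maps each slot of the slow path onto the same slot of the fast path and has the following property. Extend the slow path by $(d,b)$ and the fast path by $(d',b)$, in the same slot and with $d'\le G(d)$. Then the new paths are coupled by an extension of $g$.*

*Proof.* Let $e_i$ and $e'_i$ be the critical delays of the slow and the fast path. For $d\in[0,1]$, put
$$B(d)=g(u_j+d-1)+1-t_j.$$
This function is continuous and strictly increasing, with $B(0)\ge0$ and $B(1)=1$.

Let $i\ge1$, and write $u_j+e_i=u_m+n$ with $m$ live. Then $n\ge1$, so
$$t_j+B(e_i)=g(u_m+n-1)+1=t_m+n.\tag{2}$$
Thus $B(e_i)$ is the critical delay in $(0,1]$ that position $m$ induces in the fast path. That is, $B(e_i)=e'_i$.

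Let $G$ be the minimum of $B$ and the piecewise affine map that sends each $e_i$ to $e'_i$. Given $d$ and $d'$, choose an increasing bijection $G':[0,d]\to[0,d']$ such that $G'\le G$, and $G'(e_i)=e'_i$ whenever $e_i\le d$. It suffices to rescale $G$ on the last slot.

Put $g(u_j+x)=t_j+G'(x)$ for $x\in[0,d]$. The first coupling condition is clear. The second holds because $G'\le B$. The third follows from (2), since a position live at $j+1$ is either $j+1$ or live at $j$. ∎

If we apply Lemma 8 forever and the paths diverge, the maps $g$ combine into a speed-up. It sends the slow trace to the fast trace.

**Theorem 9.** *Let $\Psi$ be any objective that is closed under speed-up or under slow-down. Then $\mathcal P_1$ has a winning strategy in $\mathcal G$ if and only if it has one in $\mathcal G^\sharp$, with the corresponding sign convention.*

*Proof.* In each direction we build a play of $\mathcal G$, a play of $\mathcal G^\sharp$ and an admissible sequence together. We keep the path of the real play coupled with the canonical path. At each step, $G$ is given by Lemma 8. The number $\varepsilon_j$ starts at its largest admissible value, and we may decrease it during step $j$. In a point slot the delays are forced and correspond under $G$, so we only discuss delays in open slots.

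Assume first that $\Psi$ is closed under speed-up.

*From $\mathcal G^\sharp$ to $\mathcal G$.* The canonical path is slow and the real one is fast. Suppose the winning strategy of $\mathcal G^\sharp$ chooses $(I,a)$. Let $d$ be the canonical delay in case of acceptance. In $\mathcal G$, player $\mathcal P_1$ proposes $(G(d),a)$.

If $\mathcal P_1$ is responsible for the resulting step, we record an acceptance. Otherwise a move $(d',b)$ of $\mathcal P_2$ was executed, with $d'\le G(d)$ in a slot $J\le I$. We record the interruption $(J,b)$.

- If $J=I$, the canonical delay is still $d$, and Lemma 8 applies.
- If $J<I$ has right end $e$, we decrease $\varepsilon_j$ until $d'\le G(e-\varepsilon_j)$. Then Lemma 8 applies.

The recorded play is won by $\mathcal P_1$. If it is divergent, the real trace is a speed-up of a canonical trace, so it lies in $\Psi$. Otherwise the real play converges, and $\mathcal P_1$ is responsible only for the finitely many accepted steps.

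*From $\mathcal G$ to $\mathcal G^\sharp$.* The real path is slow and the canonical one is fast. Suppose the winning strategy of $\mathcal G$ proposes $(d,a)$, with $d\le1$ in slot $I$. In $\mathcal G^\sharp$, player $\mathcal P_1$ chooses $(I,a)$.

- If $\mathcal P_2$ accepts, we let it propose $(d,\bot)$ in $\mathcal G$ and resolve the tie for $\mathcal P_1$. If it interrupts with $(I,b)$, we let it propose $(d,b)$ and resolve the tie for $\mathcal P_2$. In both cases we decrease $\varepsilon_j$ until the canonical delay is at most $G(d)$.
- If $\mathcal P_2$ interrupts with $(J,b)$, where $J<I$, let $d'$ be the canonical delay. We let it play $(G^{-1}(d'),b)$ in $\mathcal G$.

If the proposed delay exceeds $1$, then $\mathcal P_1$ chooses $(\{1\},\bot)$ in $\mathcal G^\sharp$. Every answer, including acceptance, is then reproduced by a move of $\mathcal P_2$ in $\mathcal G$. A non-divergent play has only finitely many acceptances of this kind.

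The real play is an outcome of a winning strategy. If it diverges, the canonical trace is a speed-up of a trace in $\Psi$. If it converges, there are finitely many acceptances. So $\mathcal P_1$ wins in $\mathcal G^\sharp$.

Now assume that $\Psi$ is closed under slow-down. We exchange the roles of slow and fast, and treat responsibility and long delays as above.

From $\mathcal G^\sharp$ to $\mathcal G$, player $\mathcal P_1$ proposes the delay $G^{-1}(d')$, where $d'$ is the canonical delay for acceptance. After an interruption with real delay $d$, we decrease $\varepsilon_j$ until the canonical delay is at most $G(d)$.

From $\mathcal G$ to $\mathcal G^\sharp$, let $d'$ be the delay proposed by $\mathcal P_1$, and let $d$ denote the canonical delay. After an acceptance, we decrease $\varepsilon_j$ until $d'\le G(d)$. After an interruption, we decrease it until $G(d)\le d'$, and we execute the move of $\mathcal P_2$ with delay $G(d)$. Lemma 8 applies in every case, and the conclusion follows as before. ∎

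## 5 Set quantifiers

It remains to evaluate a formula on a canonical trace. Such a trace has bounded width, but quantified sets need not. We first show that witnesses of bounded width suffice. We then represent sets of bounded width by $\omega$-words.

### 5.1 Bounding the width of witnesses

**Lemma 10.** *Let $\mathbb N\subseteq S\subseteq V$ be locally finite subsets of $\mathbb R_{\ge0}$, where $S$ has width at most $k$. There is a speed-up $g$ that fixes $S$ pointwise and such that $g(V)$ has width at most $16k+1$. There is also a slow-down with these properties.*

We move the points of $V$ in two stages. The first stage separates their phases from the future phases of $S$. The second separates them from the past phases of $V$. The first stage is naturally carried out backwards in time, which is impossible over an infinite horizon. We therefore split $[0,1]$ into rings, each of which is visited by $S$ only finitely often.

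*Proof.* Replace $S$ by $S^+$ and $V$ by $V\cup S^+$. By Lemma 6, the width of $S$ is now at most $2k$, and every $S_{\ge n}$ is closed. The set $\Lambda=\Lambda(S)$ has at most $k$ points, contains $0$ and $1$, and is included in every $S_n$.

We construct increasing bijections $g_0\ge g_1\ge\cdots$ of $[0,1]$ such that $g_n$ fixes $S_n$ pointwise. Then $g(n+\theta)=n+g_n(\theta)$ is a speed-up that fixes $S$.

**Rings.** Let $\delta(\theta)$ be the distance from $\theta$ to $\Lambda$. By compactness, for each $\eta>0$ only finitely many sets $S_n$ have a point with $\delta\ge\eta$.

Choose reals $1=\eta_0>\eta_1>\cdots$ tending to $0$ and avoiding the countable set $\delta(V_{\ge0})$. Choose them together with integers $N_0,N_1,\dots$ so that

- (R1) if $n>N_s$, then $S_n$ has no point with $\delta>\eta_{s+1}$;
- (R2) the finite set $V_{\le N_s}$ has no point with $0<\delta<\eta_{s+2}$.

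This is possible because we can choose $N_s$ after $\eta_{s+1}$, and $\eta_{s+2}$ after $N_s$.

The *ring* $R_s=\{\theta\mid\eta_{s+1}<\delta(\theta)<\eta_s\}$ is a finite union of open intervals. It contains finitely many points of $S_{\ge0}$. Each point of $V_{\ge0}\setminus\Lambda$ lies in a ring.

**First stage.** We define increasing bijections $a_0\ge a_1\ge\cdots$ of $[0,1]$. Each $a_n$ is the identity on $S_{\le n}$ and outside the rings.

On $R_s$, let $a_n$ be the identity for $n>N_s$, and proceed by downward induction for $n\le N_s$. Let $D$ be a component of $R_s\setminus S_{\le n}$. The map $a_{n+1}$ preserves $D$. Choose an increasing bijection of $D$ that sends the finite set $V_n\cap D$ strictly above the finite set $S_{\ge0}\cap D$. On $D$, let $a_n$ be the maximum of this bijection and $a_{n+1}$.

Put $V'_n=a_n(V_n)$.

*Claim. For $n\ge1$, there are at most $8k$ disjoint intervals $[x,f]$ with $x\in V'_{<n}$, $f\in S_{\ge n}$ and $x\le f$.*

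At most $2k$ of these intervals meet $S_{<n}$, by the bound on the width of $S$. Consider one that does not, with $x\in V'_m$ and $m<n$. It avoids $\Lambda$, so $x$ and $f$ lie in rings.

Let $s$ be the least index such that $R_s$ meets $S_{\ge n}$. It depends only on $n$. We have $\delta(f)<\eta_s$. By (R1), $m<n\le N_s$. Since $a_m$ preserves each ring, (R2) gives $\delta(x)>\eta_{s+2}$.

Suppose that $[x,f]$ were included in one ring $R_{s'}$. Then $m<n\le N_{s'}$, and $[x,f]$ lies in one component of $R_{s'}\setminus S_{\le m}$. The choice of $a_m$ gives $x>f$, a contradiction.

So $\delta$ takes some value $\eta_j$ on $[x,f]$. By the intermediate value theorem and the bounds on $\delta(x)$ and $\delta(f)$, it takes one of the values $\eta_s,\eta_{s+1},\eta_{s+2}$ there. At most $6k$ points of $[0,1]$ have one of these values. This proves the claim.

**Second stage.** We define increasing bijections $b_0\ge b_1\ge\cdots$ of $[0,1]$ such that $b_n$ fixes $S_{\ge n}$ pointwise. We put $V''_n=b_n(V'_n)$.

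Let $b_0$ be the identity. For $n\ge1$, the map $b_{n-1}$ preserves each component $D$ of the open set $[0,1]\setminus S_{\ge n}$. Choose an increasing bijection of $D$ that sends the finite set $V'_n\cap D$ strictly below the finite set $V''_{<n}\cap D$. On $D$, let $b_n$ be the minimum of this bijection and $b_{n-1}$.

The maps $g_n=b_n\circ a_n$ are non-increasing in $n$ and fix $S_n$. They satisfy $g(V)_n=V''_n$.

**Counting.** Suppose that $2r$ disjoint intervals each meet both $V''_{<n}$ and $V''_{\ge n}$. Then there are points
$$x_1<y_1<\dots<x_r<y_r,\qquad x_i\in V''_{<n},\quad y_i\in V''_{\ge n}.$$
Let $y_i\in V''_m$ with $m\ge n$. By the choice of $b_m$, the points $x_i<y_i$ are not in one component of $[0,1]\setminus S_{\ge m}$. So $[x_i,y_i]$ contains a point $f_i\in S_{\ge n}$.

Write $x_i=b_{m'}(x'_i)$, with $m'<n$ and $x'_i\in V'_{m'}$. Since $b_{m'}$ fixes $S_{\ge n}$, we have $x'_i\le f_i$, and $f_{i-1}<x'_i$ when $i>1$. The intervals $[x'_i,f_i]$ are therefore disjoint. The claim gives $r\le8k$, so $g(V)$ has width at most $16k+1$.

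For a slow-down, apply the reflection $\theta\mapsto1-\theta$ in every unit interval, use the construction above, and reflect back. The reflection preserves width and reverses the inequalities between the maps $g_n$. ∎

### 5.2 Sketches

From now on, we treat first-order variables as singleton sets. A *configuration* $(S;\bar X)$ consists of values $\bar X$ for finitely many variables and a locally finite set $S\subseteq\mathbb T$. We require $S$ to include these values and $\mathbb N\times\{0\}$. We also require it to be *column-closed*: if $(t,r+1)\in S$, then $(t,r)\in S$.

The width of the configuration is that of $\tau(S)$. The configuration is *closed* if its phases, together with $1$, form a closed set.

Enumerate $S$ as $p_0<p_1<\cdots$, and let $\theta_i$ be the phase of $p_i$. The *type* of the configuration records three things:

- for each index $i$, the variables that contain $p_i$;
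- whether $i$ is a *tick*, meaning that $p_i\in\mathbb N\times\{0\}$;
- the preorder defined by $i\preceq j$ if and only if $\theta_i\le\theta_j$.

The integer part of $\tau(p_i)$ is the number of ticks in $(0,i]$. So the type also determines which points have equal times, and hence their second coordinates.

A *$K$-sketch* is an $\omega$-word over a finite alphabet. Writing $[K]=\{1,\dots,K\}$, its $j$-th letter gives the variables and the tick bit of $j$, together with
$$c_j\in[K],\qquad \alpha_j:[K]\to[K],\qquad \chi_j:[K]\to\{<,=,>\}.$$
For $i<j$, the *color of $i$ at $j$* is $\alpha_{j-1}\circ\dots\circ\alpha_{i+1}(c_i)$. The sketch declares that $\theta_i$ compares with $\theta_j$ as prescribed by $\chi_j$ on this color. The declared relation is MSO-definable over the sketch.

A sketch is *valid* if it describes the type of some closed configuration.

**Lemma 11.**

1. *Closed configurations of the same type are related by an automorphism.*
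2. *The valid $K$-sketches form an effectively $\omega$-regular set.*
3. *A configuration with a $K$-sketch has width at most $2K+1$. A configuration of width at most $k$ has a $(4k+3)$-sketch.*

*Proof.* *Item 1* follows from Lemma 5.

*Item 2.* The following conditions are MSO-definable and necessary.

- The relation $\preceq$ is a total preorder, and each first-order variable labels exactly one index.
- Index $0$ is a tick, there are infinitely many ticks, and all ticks are $\preceq$-least.
- Every non-tick $i$ satisfies $i-1\preceq i$.
- Let $O$ be the quotient of $\preceq$, with a new top element that stands for $1$. Then every nonempty subset of $O$ has a supremum and an infimum.

We show that they are sufficient. Call a pair $v<v'$ of consecutive elements of $O$ a *jump*. Any two distinct elements have a jump between them, since a nontrivial dense complete order is uncountable.

Give the jumps positive weights with sum $1$. Let $f(w)$ be the total weight of the jumps $v<v'$ with $v'\le w$. Then $f$ is strictly increasing, from $0$ to $1$. A jump lies below the supremum of a set if and only if it lies below some element of the set. It lies below the infimum if and only if it lies below every element. So $f$ preserves suprema and infima, and its image is closed. Using the values of $f$ as phases gives a closed configuration of the required type.

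*Item 3.* Suppose there is a $K$-sketch. Take disjoint intervals that witness the width at $n$, and discard the one containing $1$, if any. Let $j$ be the index of $(n,0)$. Pick a past phase in every second interval. Any two picked phases are separated by a future phase, so their indices have different colors at $j$. Hence at most $2K$ intervals remain.

Conversely, suppose the width is at most $k$. Call $i,i'<j$ *equivalent at $j$* if $\theta_i$ and $\theta_{i'}$ compare in the same way with every $\theta_{j'}$, $j'\ge j$. Given $2r$ classes, pair off representatives in increasing order of phase. This gives $r$ disjoint intervals, each containing the phase of an index below $j$ and the phase of an index at least $j$.

Let $\tau(p_j)=n+\theta_j$. The intervals to the left of $\theta_j$ witness the width at $n+1$, and those to the right witness it at $n$. So $r\le2k+1$, and there are at most $4k+3$ classes.

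Each class at $j$ is included in a class at $j+1$. Number the classes at each $j$. Let $\alpha_j$ record these inclusions, let $c_j$ be the class of $j$ at $j+1$, and let $\chi_j$ record the comparisons with $\theta_j$. This is the required sketch. ∎

### 5.3 From formulas to automata

By Lemmas 3 and 11, all closed configurations with a given sketch satisfy the same deadline formulas. Let $\mathcal L(\varphi,K)$ be the set of valid $K$-sketches whose closed configurations satisfy $\varphi$. The quantifiers of $\varphi$ still range over the whole of $\mathbb T$.

**Theorem 12.** *For every deadline formula $\varphi$ and every $K$, the set $\mathcal L(\varphi,K)$ is effectively $\omega$-regular.*

*Proof.* We use induction on $\varphi$, for all $K$ at once. The non-metric atoms and their negations are definable from the type.

For $j\le i$, the inequality $\tau(p_j)-\tau(p_i)\le c$ always holds. For $i<j$, it holds if and only if $(i,j]$ has fewer than $c$ ticks, or has exactly $c$ ticks and $j\preceq i$. Strict atoms use $\prec$ instead. Conjunction and disjunction are immediate.

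Consider $\exists X\,\varphi$. Put
$$k=2K+1,\qquad k'=2(16k+1),\qquad K'=4k'+3.$$
Let $(S;\bar X)$ be a closed configuration with a $K$-sketch, and suppose that $\varphi(\bar X,X)$ holds.

Apply Lemma 10 to $\tau(S)$ and $V=\tau(S\cup X)$. The resulting speed-up $g$ fixes $\bar X$. By Lemma 3, $\varphi(\bar X,g(X))$ holds. By Lemma 6, the set $g(V)^+$ has width at most $k'$ and its phases form a closed set. So there is a closed configuration $(S';\bar X,g(X))$ with $S\subseteq S'$ that satisfies $\varphi$. It has a $K'$-sketch by Lemma 11.

Define an *extension word* as a valid $K'$-sketch $s'$ in which some *selected* indices carry a second letter. The second letters must form a $K$-sketch $s$, and we require the following.

- All ticks and all indices labeled by $\bar X$ are selected, and the selected set is column-closed.
- On selected indices, $s$ and $s'$ agree on $\bar X$, on ticks and on $\preceq$.
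- In the order $O$ of $s'$, the selected elements and the top element form a set closed under suprema and infima of nonempty subsets.

These conditions are MSO-definable. They say exactly that, in a closed configuration for $s'$, the selected points form a closed configuration with sketch $s$.

For a set $M$ of valid $K'$-sketches, let $\mathrm{pr}(M)$ be the set of sketches $s$ obtained from extension words with $s'\in M$. This operation effectively preserves $\omega$-regularity, since it erases letters while keeping infinitely many. We obtain
$$\mathcal L(\exists X\,\varphi,K)=\mathrm{pr}\big(\mathcal L(\varphi,K')\big).$$
The inclusion from left to right was shown above. For the converse, a closed configuration for $s'$ supplies a witness for $X$.

Now consider $\forall X\,\varphi$. Suppose that $\varphi(\bar X,X)$ fails. We use the slow-down of Lemma 10, which preserves this failure by Lemma 3. Writing $\mathrm{Val}_K$ for the set of valid $K$-sketches, the same argument gives
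$$\mathcal L(\forall X\,\varphi,K)=\mathrm{Val}_K\setminus\mathrm{pr}\big(\mathrm{Val}_{K'}\setminus\mathcal L(\varphi,K')\big).$$
First-order quantifiers are handled in the same way, because $g$ preserves singletons. ∎

In particular, the truth of deadline sentences over $\mathbb T$ is decidable. It suffices to test a constant sketch of the closed configuration $\mathbb N\times\{0\}$.

## 6 Algorithms and complexity

### 6.1 Algorithms

In the next lemma, each step specifies which free variables of $\varphi$ contain the position it leaves. In games, this is the variable $P_\ell$ of the current location.

**Lemma 13.** *Let $\varphi$ be a deadline formula. The divergent sequences of signed steps whose canonical paths satisfy $\varphi$ form an effectively $\omega$-regular set.*

*Proof.* Let $K=24(|C|+2)+3$. By Lemmas 7, 6 and 11, the points of a canonical path extend to a closed configuration with a $K$-sketch.

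Consider the words formed by a sketch $s\in\mathcal L(\varphi,K)$ with selected indices $0=i_0<i_1<\cdots$, where $i_j$ carries step $j$ of a divergent sequence $\rho$. We require the following.

- Index $i_j$ has the variables specified by step $j$, and unselected indices have none. The selected set is column-closed.
- The number of ticks in $(i_j,i_{j+1}]$ is $\lfloor u_{j+1}\rfloor-\lfloor u_j\rfloor$.
- The preorder of $s$ on selected indices is the order of the canonical phases.
- A cut of the set $\Theta$ of Lemma 7 is tight if and only if, in the order $O$ of $s$, the supremum of its lower part equals the infimum of its upper part.

By Lemma 7 and Theorem 12, these words form an $\omega$-regular set.

If the canonical paths of $\rho$ satisfy $\varphi$, the extension mentioned at the start gives such a word. Conversely, given such a word, take a closed configuration for $s$. By Lemma 5, an automorphism maps the canonical points to the selected points, so the canonical paths satisfy $\varphi$. It remains to erase everything except $\rho$. ∎

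**Lemma 14.** *Realizability and verification are decidable for deadline formulas $\varphi$ and for their negations. The running time is bounded by a tower of exponentials of height $O(|\varphi|)$ in the size of the input.*

*Proof.* By Lemma 3, the objective $\Psi$ is closed under speed-up or under slow-down.

*Realizability.* By Lemma 13, the winning condition of $\mathcal G^\sharp$ is effectively $\omega$-regular. We solve this finite game and apply Theorem 9.

*Verification.* Split every move of delay greater than $1$ into moves $(1,\bot)$ followed by a move with delay in $(0,1]$. Call the new positions *hidden*, and put them in no set $P_\ell$. A hidden position shares its timestamp with no other position, so the sets $P_\ell$ are unchanged.

Each divergent path now gives a divergent sequence of regions, slots, actions and hiding flags. In such a sequence, hidden positions are entered by $(1,\bot)$ and left with a positive delay, and infinitely many positions are not hidden. The sequences with these properties form an $\omega$-regular set $M$.

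Give every open slot the sign $-1$ if $\Psi$ is closed under speed-up, and the sign $+1$ otherwise. Every canonical path of a sequence in $M$ becomes a path of the TA once we merge the moves around hidden positions.

Conversely, take any divergent path. Apply Lemma 8 along it, choosing each $\varepsilon_j$ small enough. In the first case the path is a speed-up of a canonical path, and in the second case it is a slow-down of one. So all divergent paths satisfy $\Psi$ if and only if all canonical paths of $M$ do. By Lemma 13, this is an inclusion between $\omega$-regular sets.

*Complexity.* Each quantifier multiplies $K$ by at most a constant. The auxiliary MSO formulas have bounded quantifier alternation, and their size is elementary in $K$ and in the input. Apart from these formulas, each inductive step of Theorem 12 costs at most one exponential. The final game or inclusion test is elementary in the resulting automaton. ∎

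### 6.2 Lower bounds

**Lemma 15.** *Verification and realizability for deadline formulas are non-elementary.*

*Proof.* The MSO theory of $(\mathbb N,<)$ is non-elementary [26]. Take a TA with one location $\ell$, no invariant and no edges, and relativize an MSO sentence to $P_\ell$. All divergent traces satisfy the result if the sentence is true, and none does otherwise. This proves the claim for verification.

If the sentence is true, $\mathcal P_1$ wins by always proposing $(1,\bot)$. Conversely, a winning strategy has a divergent outcome, namely one in which its own moves are always executed. So the sentence is true whenever $\mathcal P_1$ wins. ∎

**Theorem 16.** *Given deadline formulas $\varphi$ and $\psi$, realizability of $\varphi\wedge\neg\psi$ and verification of $\neg\varphi\vee\psi$ are undecidable.*

*Proof.* We reduce from the undecidable problem of whether a finite set of Wang tiles can tile some rectangle with a white border (see [17]).

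**The game.** Take a TA with two locations for each letter of the alphabet described below. It has no guards or invariants, and it has an edge of $\mathcal P_1$ between any two distinct locations. An *event* is position $0$ or a position at which the location changes. Our formulas depend only on the letters and times of events, and they require events to have distinct times.

Player $\mathcal P_1$ can enforce any such divergent sequence of events by always proposing the next one. If $\mathcal P_2$ blocks time, $\mathcal P_1$ is responsible for only finitely many steps. Conversely, a winning strategy has a divergent outcome, as in Lemma 15. Both problems thus amount to deciding whether some trace satisfies $\varphi\wedge\neg\psi$.

**The format.** Position $0$ carries the letter *tick*, and there are infinitely many ticks. The formula $\varphi$ requires consecutive ticks to be at most $1$ apart, and $\neg\psi$ requires them to be at least $1$ apart.

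Each of the first few unit intervals contains exactly one further event, and the later ones contain none. These events are grouped into consecutive pairs, called *cells*. Each cell is labeled with a tile, and the cells are grouped into rows by end-of-row labels. We put this format, the horizontal constraints and the border constraints in $\varphi$. None of them needs a metric atom.

**Comparing phases.** Let $x<y$ be events of cells. The phase of $y$ is at most that of $x$ if and only if there is a chain of points from $x$ to $y$, with one point inside each unit interval, in which consecutive points are at most $1$ apart. This is a deadline formula. With strict deadlines, it says that the phase of $y$ is smaller. The negations of these formulas express the opposite comparisons.

Identify each cell with the pair of phases of its two events, and order pairs componentwise. We add the following requirements to $\varphi$.

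- Second phases strictly decrease along each row.
- Every cell outside the first row is $\le$ some cell of the previous row with a vertically matching tile.
- Every cell outside the last row is $\ge$ some cell of the next row.

We add the following requirements to $\neg\psi$.

- First phases strictly increase along each row.
- Every cell outside the first row is $\ge$ some cell of the previous row.
- Every cell outside the last row is $\le$ some cell of the next row.

In the first list, later phases are bounded from above by earlier ones. In the second list, they are bounded from below. So both $\varphi$ and $\psi$ are deadline formulas.

**Correctness.** In a model of $\varphi\wedge\neg\psi$, each row is an antichain. A pair that lies between two elements of an antichain equals both. Consecutive rows therefore consist of the same pairs, listed in the same order. So all rows have the same length, and tiles in the same column match.

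Conversely, a tiling gives a model by using the same antichain in every row. ∎

### 6.3 Wrap-up

Lemmas 14 and 15 and Theorem 16 give our main result.

**Theorem 17.** *Consider monadic second-order logic over the real time line, with set quantifiers ranging over locally finite sets and with integer deadlines occurring only positively. For its formulas and for their negations, the verification problem for timed automata and the realizability problem for timed games are decidable. Both problems are non-elementary. Both are undecidable for Boolean combinations of such formulas.*

For window parity objectives, the algorithms of [23] remain far more efficient, thanks to the inductive property. Theorem 17 shows that this property is not needed for decidability. Two-sided timing constraints can still be used wherever they are enforced by the game itself, since its guards are unrestricted.
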